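# A One-Inequality Proof of the Hierarchical Generalization Bound for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of a deep neural network (DNN) can be controlled through any of its layers. He and Goldfeld proved that, for sub-Gaussian losses, the resulting information-theoretic bounds decrease from the input to the output. This note gives a short, self-contained proof of their theorem with the same hypotheses and constants. We attach a train-to-test likelihood ratio to each layer and treat the exponentiated loss as one more layer. Every inequality in the hierarchy, including the generalization bound itself, then follows from the same application of $\log u\le u-1$. The argument also gives their $\mathsf{Dropout}$ and $\mathsf{DropConnect}$ bounds without computing strong data processing coefficients.

## I. Introduction

A learning algorithm generalizes when its output reveals little about the training data. Russo and Zou [1] and Xu and Raginsky [2] quantified this principle through mutual information, and Bu, Zou, and Veeravalli [3] sharpened it by considering one sample at a time. These bounds make no use of the internal structure of the model.

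He and Goldfeld [4, Theorem 1] refined the bound of [3] for feedforward DNNs (see also the conference version with Yu [5]). Each layer supplies a bound built from a conditional mutual information and a conditional Kullback–Leibler (KL) divergence, and deeper layers supply smaller bounds. Our goal is to derive this whole hierarchy from one elementary estimate.

### A. Main Contributions

The proof in [4] has two separate mechanisms. The Donsker–Varadhan formula, applied conditionally on the preceding weights, relates the loss to a divergence. A conditional data processing inequality (DPI) then compares adjacent layers, with a change of conditioning at each step.

We replace both by one observation. Among nonnegative functions of a layer whose test mean is at most one, the likelihood ratio has the largest expected logarithm on a training sample. The next layer's likelihood ratio is such a function, which gives the hierarchy. A normalized exponential of the centered loss is another, which gives the generalization bound. The observation has a two-line proof, and no information-theoretic result is quoted. Infinite divergences and unbounded losses are covered.

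As a by-product, we recover the $\mathsf{Dropout}$ and $\mathsf{DropConnect}$ bounds of [4] by writing down a single likelihood ratio for the entire network.

### B. Related Works

The ingredients are classical, and the contribution is to organize the theorem so that one of them suffices. The observation above is Gibbs' inequality, which is also the elementary half of the Donsker–Varadhan formula. In hypothesis testing it is known as the log-optimality of the likelihood ratio [6], [7, Section 6.1]. Comparing the likelihood ratios of an observation and of a statistic goes back to Kullback and Leibler [8].

Apart from [4], the closest work is that of Hellström and Durisi [9, Section III]. Drawing on Catoni [10], they derive the bound of [2] from an exponential inequality for the information density. Our treatment of the loss is their computation, applied to the last layer and without their assumption of mutual absolute continuity. Other unifying approaches use a decorrelation lemma [11] or the DPI for indicator channels [12]. These recover the bound of [2] only up to constants.

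The contraction analysis in [4] uses tensorization [13] and a reduction to binary inputs [14]. We instead split on whether some layer is entirely erased. This idea is familiar from Doeblin minorization [15] and information percolation [13]. For a percolation view of dropout training, see [16].

### C. Paper Outline

Section II fixes the setting. Section III states the theorem and the inequality behind it, Section IV treats randomly masked networks, and Section V concludes. Appendices A and B contain the complete proof of the main theorem, and Appendix C proves the by-product.

## II. Preliminaries and Problem Formulation

### A. Notation

All maps are Borel and logarithms are natural. For $\sigma>0$, an integrable random variable $U$ is $\sigma$-sub-Gaussian if $\mathbb E[e^{\lambda(U-\mathbb EU)}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.

The KL divergence is $\mathsf D(\mu\|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu\in[0,\infty]$ if $\mu\ll\nu$, and is $+\infty$ otherwise. As usual,

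$$
\mathsf D(P_{S|A}\|Q_{S|A}|P_A)=\mathsf D(P_AP_{S|A}\|P_AQ_{S|A}),\qquad
\mathsf I(S;B|A)=\mathsf D(P_{A,S,B}\|P_{A,S}P_{B|A}).
$$

Taking $A$ constant gives the unconditional quantities. Empty tuples are regarded as constants.

Let $V$ be a random variable on a space carrying probability measures $P$ and $Q$. If its laws satisfy $P_V\ll Q_V$, we say that $V$ has the *likelihood ratio* $r=\frac{dP_V}{dQ_V}(V)$. Then $\mathbb E_P[h]=\mathbb E_Q[rh]$ for every nonnegative function $h$ of $V$. In particular, $\mathbb E_Q[r]=1$, and $0<r<\infty$ holds $P$-almost surely.

### B. Supervised Learning Problem

The training set $D_n=\{(X_i,Y_i)\}_{i=1}^n$ consists of independent draws from a law $P_{X,Y}$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^{d_0}$ and $\mathcal Y$ is finite. An algorithm $P_{\mathbf W|D_n}$ returns weights $\mathbf W=(\mathbf W_1,\dots,\mathbf W_L)\in\mathcal W$, with $\mathbf W_l\in\mathbb R^{d_l\times d_{l-1}}$. We write $\mathbf W_j^k=(\mathbf W_j,\dots,\mathbf W_k)$. The test pair $(X,Y)\sim P_{X,Y}$ is independent of $(D_n,\mathbf W)$.

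Given activation functions $\phi_l$, the representations of the test input are

$$T_0=X,\qquad T_l=\phi_l(\mathbf W_lT_{l-1}),\quad l=1,\dots,L.$$

Starting instead from $X_i$ defines $T_{l,i}$. The loss depends on the network through its output: $\ell(\mathbf W,X,Y)=\tilde\ell(T_L,Y)$. With population risk $\mathcal L_{\mathsf P}(\mathbf w)=\mathbb E[\ell(\mathbf w,X,Y)]$, the expected generalization error is

$$
\mathsf{gen}=\mathbb E\Big[\mathcal L_{\mathsf P}(\mathbf W)-\frac1n\sum_{i=1}^n\ell(\mathbf W,X_i,Y_i)\Big].\tag{1}
$$

## III. Hierarchical Generalization Bound

For $l=0,\dots,L$, define

$$
J_{l,i}=\mathsf I\big(T_{l,i},Y_i;\mathbf W_{l+1}^L\,\big|\,\mathbf W_1^l\big)
+\mathsf D\big(P_{T_{l,i},Y_i|\mathbf W_1^l}\,\big\|\,P_{T_l,Y|\mathbf W_1^l}\,\big|\,P_{\mathbf W_1^l}\big),
$$

$$
\mathsf{UB}(l)=\frac{\sigma\sqrt2}{n}\sum_{i=1}^n\sqrt{J_{l,i}}.
$$

At each endpoint one summand of $J_{l,i}$ vanishes, leaving $J_{0,i}=\mathsf I(X_i,Y_i;\mathbf W)$ and $J_{L,i}=\mathsf D(P_{T_{L,i},Y_i|\mathbf W}\|P_{T_L,Y|\mathbf W}|P_{\mathbf W})$. These are therefore exactly the bounds in [4].

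**Theorem 1** (Hierarchical generalization bound [4]). *If $\ell(\mathbf w,X,Y)$ is $\sigma$-sub-Gaussian for each fixed $\mathbf w\in\mathcal W$, then*

$$|\mathsf{gen}|\le\mathsf{UB}(L)\le\mathsf{UB}(L-1)\le\dots\le\mathsf{UB}(0).$$

The proof is in Appendix B. It first reads $J_{l,i}$ as the training mean of $\log r_l$, where $r_l$ is the train-to-test likelihood ratio of $(\mathbf W,T_l,Y)$. All $L+1$ inequalities then come from the following lemma, proved in Appendix A.

**Lemma 2** (Gibbs' inequality). *Let $V$ have likelihood ratio $r$, with $\mathbb E_P[\log r]<\infty$. If $f\ge0$ is a function of $V$ and $\mathbb E_Q[f]\le1$, then the positive part of $\log f$ is $P$-integrable and*

$$\mathbb E_P[\log f]\le\mathbb E_P[\log r].$$

At layer $l<L$ we take $f=r_{l+1}$. At layer $L$ we take $f=\exp(\lambda\Delta-\lambda^2\sigma^2/2)$, where $\Delta$ is the population risk minus the loss.

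**Remark 1** (Centering the loss). We center the loss at $\mathcal L_{\mathsf P}(\mathbf W)$ because sub-Gaussianity for fixed weights need not survive averaging over the weights; see [17] and [3, Remark 1]. For $l<L$, the computation in [4, Appendix A] applies the sub-Gaussian estimate after averaging over $\mathbf W_{l+1}^L$, which the hypothesis does not justify. The theorem there is unaffected, since the case $l=L$ and the DPI suffice.

## IV. Tighter Generalization Bound via Contraction

This section is not needed for Theorem 1. Consider the randomized layers

$$T_l=\phi_l\big((\mathbf W_l\odot\mathbf E_l)T_{l-1}\big),$$

where $\odot$ is the entrywise product and $\mathbf E=(\mathbf E_1,\dots,\mathbf E_L)$ consists of independent random binary matrices. Let $\theta_l=\Pr(\mathbf E_l=0)<1$. There are two standard cases.

1. $\mathsf{Dropout}$ deletes the columns of $\mathbf W_l$ independently with probability $\delta_{l-1}$, so $\theta_l=\delta_{l-1}^{d_{l-1}}$.
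2. $\mathsf{DropConnect}$ deletes the entries independently with probabilities $\delta_{l,j,k}$, so $\theta_l=\prod_{j,k}\delta_{l,j,k}$.

The masks used to evaluate the loss are independent of the data and the weights. Thus, as in [4], training and test inputs pass through the same channel. Both risks in (1) are averaged over the masks.

**Theorem 3** (Masked DNN generalization bound). *Suppose that for each fixed $\mathbf w$ the loss $\tilde\ell(T_L,Y)$, as a function of $(X,Y,\mathbf E)$, is $\sigma$-sub-Gaussian. With $\eta=\prod_{l=1}^L(1-\theta_l)$,*

$$
|\mathsf{gen}|\le\frac{\sigma\sqrt2}{n}\sum_{i=1}^n\sqrt{\eta\,\mathsf I(X_i;\mathbf W|Y_i)+\mathsf I(Y_i;\mathbf W)}.
$$

The two choices of $\theta_l$ give the bounds of [4, Sections IV-B and IV-C]. In the proof, given in Appendix C, $\eta$ is simply the probability that no layer is entirely erased.

## V. Concluding Remarks

The decrease of the bounds with depth and the control of the generalization error express the same fact: no normalized function of a layer has a larger expected logarithm on training data than that layer's likelihood ratio. This fact proves the main theorem of [4] in full, along with its refinements for masked networks. The Wasserstein and Gaussian noise bounds of [4] are separate results and were not considered here.

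## Appendix

### A. Proof of Lemma 2

Applying $\log u\le u-1$ to $u=f/r$ gives, $P$-almost surely,

$$\log f\le\log r+\frac fr-1,\qquad\text{where}\quad \mathbb E_P\Big[\frac fr\Big]=\mathbb E_Q\big[f\,\mathbf 1_{\{r>0\}}\big]\le1.$$

So $\log f$ lies below a $P$-integrable function whose mean is at most $\mathbb E_P[\log r]$. ∎

### B. Proof of Theorem 1

Fix $i$ and write $J_l=J_{l,i}$. On $\mathcal W\times\mathcal X\times\mathcal Y$, consider the training law $P=P_{\mathbf W,X_i,Y_i}$ and the test law $Q=P_{\mathbf W}\otimes P_{X,Y}$. From now on $(\mathbf W,X,Y)$ denotes the coordinates of this space under either law. Set

$$V_l=(\mathbf W,T_l,Y),\qquad \Delta=\mathcal L_{\mathsf P}(\mathbf W)-\tilde\ell(T_L,Y).$$

Then $V_{l+1}$ is a function of $V_l$, and $\Delta$ is a function of $V_L$. Let $r_l$ be the likelihood ratio of $V_l$, when it exists.

*Step 1: Reading the definition.* We claim that $r_l$ exists if $J_l<\infty$, and that whenever $r_l$ exists,

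$$J_l=\mathbb E_P[\log r_l].\tag{2}$$

Split $V_l$ into $A=\mathbf W_1^l$, $S=(T_l,Y)$, and $B=\mathbf W_{l+1}^L$, and put $M=P_{A,S}P_{B|A}$. Since $P_{\mathbf W}=Q_{\mathbf W}$, the definition of $J_l$ reads

$$J_l=\mathsf D(P_{V_l}\|M)+\mathsf D(P_{A,S}\|Q_{A,S}).$$

Under $Q$, the variable $S$ is computed from $A$ and a sample independent of $\mathbf W$, so $Q_{V_l}=Q_{A,S}P_{B|A}$. Hence a density $s=dP_{A,S}/dQ_{A,S}$ is also a density $dM/dQ_{V_l}$.

If $J_l<\infty$, it follows that $P_{V_l}\ll M\ll Q_{V_l}$, so $r_l$ exists. If $r_l$ exists, then so does $s$, by taking marginals. Since $s>0$ holds $P$-almost surely, $dP_{V_l}/dM=r_l/s$. Therefore $J_l=\mathbb E_P[\log(r_l/s)]+\mathbb E_P[\log s]$, which is (2).

*Step 2: The next layer.* Let $l<L$. To prove $J_{l+1}\le J_l$, we may assume $J_l<\infty$. Then $r_l$ exists, and so does $r_{l+1}$, because absolute continuity passes to functions of $V_l$. Now $r_{l+1}$ is a function of $V_l$ with $Q$-mean one. Lemma 2 and (2) give

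$$J_{l+1}=\mathbb E_P[\log r_{l+1}]\le\mathbb E_P[\log r_l]=J_l.$$

As this holds for every $i$, we have $\mathsf{UB}(l+1)\le\mathsf{UB}(l)$.

*Step 3: The loss.* We may assume $\mathsf{UB}(L)<\infty$. For $\lambda\in\mathbb R$, the function $f=\exp(\lambda\Delta-\lambda^2\sigma^2/2)$ of $V_L$ satisfies $\mathbb E_Q[f]\le1$, by the hypothesis applied for each fixed $\mathbf w$. Lemma 2 with $\lambda=\pm1$ shows that $\Delta$ is $P$-integrable; call its mean $m_i$. With $\lambda=m_i/\sigma^2$, Lemma 2 and (2) give

$$\frac{m_i^2}{2\sigma^2}=\mathbb E_P[\log f]\le\mathbb E_P[\log r_L]=J_L.$$

By (1), $\mathsf{gen}=\frac1n\sum_i m_i$, and so $|\mathsf{gen}|\le\mathsf{UB}(L)$. ∎

### C. Proof of Theorem 3

Assume that the stated bound is finite, and fix $i$. Adjoin the masks to $P$ and $Q$ as an independent coordinate with the same law under both. Let $G$ be the event that $\mathbf E_l\ne0$ for every $l$, which has probability $\eta$. Outside $G$, some layer outputs the constant $\phi_l(0)$, so $T_L$ does not depend on $X$. Thus $\Delta$ is a function of

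$$V=(\mathbf W,\mathbf E,Y,X\mathbf 1_G).$$

By the chain rule, $\mathsf I(X_i,Y_i;\mathbf W)=\mathsf I(X_i;\mathbf W|Y_i)+\mathsf I(Y_i;\mathbf W)$, which is finite since $\eta>0$. Hence $(\mathbf W,X,Y)$ and $(\mathbf W,Y)$ have likelihood ratios $r_0$ and $\bar r$, respectively. Put $r=r_0\mathbf 1_G+\bar r\,\mathbf 1_{G^c}$, which is a function of $V$.

For any nonnegative function $h$ of $V$, the product $h\mathbf 1_{G^c}$ depends only on $(\mathbf W,\mathbf E,Y)$. Independence of the masks therefore gives

$$\mathbb E_P[h]=\mathbb E_Q[r_0h\mathbf 1_G]+\mathbb E_Q[\bar rh\mathbf 1_{G^c}]=\mathbb E_Q[rh].$$

So $r$ is the likelihood ratio of $V$, and

$$
\mathbb E_P[\log r]=\eta\,\mathsf I(X_i,Y_i;\mathbf W)+(1-\eta)\,\mathsf I(Y_i;\mathbf W)
=\eta\,\mathsf I(X_i;\mathbf W|Y_i)+\mathsf I(Y_i;\mathbf W).
$$

Step 3 of Appendix B, with $(V,r)$ in place of $(V_L,r_L)$, yields $m_i^2\le2\sigma^2\,\mathbb E_P[\log r]$. Taking square roots and averaging over $i$ completes the proof. ∎
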